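\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Markov equilibria of noiseless regulators\\ and the continuum hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Bayraktar and Han (2023), a time-inconsistent regulator with Gaussian noise has a Borel Markov equilibrium. We show that without the noise, the existence problem is exactly as hard as solving arbitrary finite systems of functional equations and inequalities over the reals. Affine dynamics with rational coefficients, controls in a cube, the objective $|x_T-x_t|^2$, and three decisions suffice. Two decisions do not. One such regulator has Markov equilibria but no universally measurable one. Another has a Markov equilibrium if and only if the continuum hypothesis holds. The existence of a universally measurable equilibrium can also be independent of ZFC, and the existence of a Borel equilibrium is $\Sigma^1_2$-complete. The same conclusions hold for quasi-hyperbolic discounting with convex quadratic costs and five decisions.
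\end{abstract}

\section{Introduction}
This note concerns consistent planning \citep{strotz} in discrete time with a finite horizon. In the formulation of \citet{bm}, each date has its own planner. A Markov policy is an equilibrium if every planner, at every state, acts optimally given the rules of the later planners.

\citet[Theorem 3.6]{bh} proved that a Borel equilibrium exists under semicontinuity, monotonicity, and inf-compactness conditions on the costs, provided that the transition kernels are setwise continuous in the control. Their first example is a linear regulator with Gaussian noise, in which the planner at time $t$ wants the terminal state $x_T$ to be near the current state $x_t$. The noise supplies the setwise continuity. We ask what it is hiding: \emph{how hard is the existence problem for such a regulator once the noise is switched off?} We allow vector states and replace the control penalty by a box constraint. A simple answer seems likely, since the data are finitely many rational numbers and the costs are convex. With a fixed target, backward induction would give a semialgebraic optimal policy.

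The answer is that the problem is as hard as its form allows. The equilibrium conditions are a finite system of functional inequalities. Theorem \ref{thm:reg} proves the converse: \emph{every} finite system of functional equations and inequalities over $\R$ can be turned into a regulator with three decisions, which has a Markov equilibrium exactly when the system has a solution. The equivalence also holds within the Borel maps and within the universally measurable maps. Theorem \ref{thm:beta} gives the same result for quasi-hyperbolic discounting \citep{laibson}, however slight the present bias. Hence no algorithm decides existence, and for particular regulators the axioms of set theory do not decide it either.

The mechanism is visible in a toy problem with state $(s,z)\in[-1,1]\times\R/\mathbb Z$ and an irrational $\alpha$. The first planner chooses $s_2\in[-1,1]$ and $z_2\in\{z_1,z_1+\alpha\}$ to minimize $s_2^2+(s_3-s_1)^2$. The second chooses $s_3\in\{\pm1\}$ to minimize $(s_3-s_2)^2$. She follows the sign of $s_2$, and at $s_2=0$ she breaks the tie by some rule $g(z_2)$. If $s_1=\pm1$, the first planner's infimum is zero. It is attained only if $g(z_1)$ or $g(z_1+\alpha)$ equals $s_1$. An equilibrium therefore requires $g(z+\alpha)=-g(z)$ for all $z$, and this equation has no measurable solution because the rotation by $2\alpha$ is ergodic. Thus the mere existence of a best response imposes equations on later tie-breaking. We show that these equations can be arbitrary, and that the discrete choices can be produced from convex data by the disagreement between planners.

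In the literature, the failure of existence through an unattained infimum goes back to \citet{py}; see also \citet{gp}. Our constructions build on that mechanism. \citet{harris} and \citet{hl} restored existence in deterministic games by allowing history dependence. Existence theorems in other time-inconsistent models include \citet{jn}, \citet{bhot}, and \citet{cw}. Games whose equilibria are all nonmeasurable were found by \citet{simon}, \citet{hellman}, and \citet{st}. Their ergodic obstructions, which the toy problem imitates, come from incomplete information. Set-theoretic issues arise for the values and measurable equilibrium selections of Borel families of games \citep{ps,levy}, and for iterated expectations in zero-sum games \citep{fey}. \citet{uw} proved undecidability for equilibria with payoff constraints in infinite-horizon games, and \citet{tv} proved a $\Sigma^1_2$-completeness theorem for Borel graph colorings. Here the horizon is fixed, information is perfect, the data are convex quadratic, and independence occurs even when no measurability is required. We know of no earlier undecidability or independence result for such problems.

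Section \ref{sec:form} defines the control problems and the functional systems. Section \ref{sec:exist} proves the two theorems, and Section \ref{sec:example} draws the consequences. A normal form lemma is proved in the Appendix.

\section{Problem formulation}\label{sec:form}
Write $I=[0,1]$ and set $\sgn(0)=1$. A box is a product of compact intervals, and polytopes are compact and convex. All boxes, polytopes, affine maps, and polynomials below have rational data. The state follows
\begin{equation}\label{eq:dyn}
x_{t+1}=A_tx_t+B_tu_t+\mu_t,\qquad x_t\in\R^{n_t},\quad u_t\in U_t,\quad t\in\{1,\ldots,T-1\},
\end{equation}
where $U_t$ is a box that does not depend on the state. We consider two objectives.
\begin{enumerate}[label={(\arabic*)}]
\item A \emph{regulator} has $n_t=n$ and $U_t=I^m$ for all $t$, and
\begin{equation}\label{eq:reg}
J_t=|x_T-x_t|^2 .
\end{equation}
\item For a rational $\beta\in(0,1)$, a \emph{$\beta$-problem} has
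\begin{equation}\label{eq:beta}
J_t=C_t(x_t,u_t)+\beta\sum_{k=t+1}^{T-1}C_k(x_k,u_k)+\beta C_T(x_T),
\end{equation}
where the $C_k$ are jointly convex polynomials of degree at most two. A rational exponential discount factor can be absorbed in the $C_k$.
\end{enumerate}
A \emph{Markov equilibrium} is a sequence of maps $u^*_t:\R^{n_t}\to U_t$ such that, for every $t$ and $x$, the control $u^*_t(x)$ minimizes $J_t$ over $U_t$ when $x_t=x$ and the later controls are $u^*_k(x_k)$.

No integrals occur, so this definition makes sense for arbitrary maps. Throughout, $\cM$ denotes one of three classes: all maps, the universally measurable maps, or the Borel maps. The last gives the notion used by \citet{bh}. We only need that $\cM$ contains the Borel maps and is closed under forming tuples and compositions \citep[Proposition 7.44]{bs}.

A \emph{functional system} $\Sigma$ has finitely many unknowns $f_i:\R^{d_i}\to\R$, where $d_i=0$ means an unknown constant. Terms are built from real variables, $0$, $1$, $+$, $-$, $\times$, and the $f_i$, with nesting allowed. The system requires a given Boolean combination of inequalities $\tau\le\tau'$ between terms to hold for all values of the variables. Cauchy's equation $f(x+y)=f(x)+f(y)$ is an example. We call $\Sigma$ \emph{solvable in $\cM$} if it has a solution with every $f_i\in\cM$. By Skolemization, solvability in arbitrary maps expresses exactly the existential second-order sentences about the real field.

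Rational numbers can be introduced as unknown constants. Hence the equilibrium conditions for \eqref{eq:reg} or \eqref{eq:beta} form a functional system in the coordinates of the $u_t^*$. We now turn to the converse.

\section{Existence}\label{sec:exist}
We first reduce to a polyhedral normal form. A \emph{clause system} consists of signs $\epsilon_1,\ldots,\epsilon_K\in\{\pm1\}$ and polytopes $Q_{ij}\subseteq I^k\times I^d$, $i\le K$, $j\le N$, possibly empty. For each $i$, the projections of $Q_{i1},\ldots,Q_{iN}$ must cover $I^k$. A solution consists of \emph{predicates} $R_j:I^d\to\{\pm1\}$ and, for each $i$, a \emph{witness map} that sends every $x\in I^k$ to a pair $(j,z)$ with
\begin{equation}\label{eq:clause}
(x,z)\in Q_{ij}\quad\text{and}\quad R_j(z)=\epsilon_i .
\end{equation}
The solution is in $\cM$ if all predicates and witness maps are.

\begin{lemma}\label{lem:clause}
From a functional system $\Sigma$ one can compute a clause system which, for each class $\cM$, is solvable in $\cM$ if and only if $\Sigma$ is.
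\end{lemma}

The proof is in the Appendix. The next lemma merges all clauses into one two-coloring problem, indexed by a full cube.

\begin{lemma}\label{lem:color}
From a clause system one can compute finitely many polytopes $P_j\subseteq I^{k'}\times I^d\times[-1,1]$, $j\in\cJ$, such that the sets
\[
E(\xi)=\{(j,z,s)\mid(\xi,z,s)\in P_j\},\qquad \xi\in I^{k'},
\]
have the following properties.
\begin{enumerate}[label={(\arabic*)}]
\item Every $E(\xi)$ contains a point with $s=0$.
\item The clause system is solvable in $\cM$ if and only if there are maps $\chi:\cJ\times I^d\times[-1,1]\to\{\pm1\}$ and $e_1,e_{-1}$ in $\cM$ such that, for all $(j,z,s)$, all $\xi$, and $a=\pm1$,
\begin{equation}\label{eq:color}
s\,\chi(j,z,s)=|s|,\qquad e_a(\xi)\in E(\xi),\qquad \chi(e_a(\xi))=a .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\kappa$ with $2^\kappa>K$ and a surjection $\theta\mapsto i(\theta)$ from the nonzero vertices of $I^\kappa$ onto $\{1,\ldots,K\}$. Let $k'=\kappa+k$ and $\xi=(\theta,x)$. The set $\cJ$ consists of $1,\ldots,N$ and two new indices $j_1,j_{-1}$. For $j\le N$, put
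\[
P_j=\conv\bigcup_{\theta\in\{0,1\}^\kappa\setminus\{0\}}\{\theta\}\times Q_{i(\theta)j}\times\{0\}.
\]
Let $H=\{0,\frac12,1\}^\kappa\setminus\{0,1\}^\kappa$. For $a=\pm1$, let $V_a$ consist of the vertex $0$ and the nonzero vertices with $\epsilon_{i(\theta)}=-a$, and put
\[
P_{j_a}=\Big\{(\theta,x,0,s)\;\Big|\;x\in I^k,\ (\theta,s)\in\conv\big((V_a\times\{0\})\cup(H\times\{\pm1\})\big)\Big\}.
\]
There are three cases. The first two use that vertices are extreme points of $I^\kappa$.
\begin{enumerate}[label={(\alph*)}]
\item If $\theta=0$, then $E(\xi)=\{(j_1,0,0),(j_{-1},0,0)\}$.
\item If $\theta$ is a nonzero vertex and $i=i(\theta)$, then
$E(\xi)=\{(j_{-\epsilon_i},0,0)\}\cup\{(j,z,0)\mid(x,z)\in Q_{ij}\}$.
\item If $\theta$ is not a vertex, there are $a'\in\{\pm1\}$ and $\rho>0$ with $(j_{a'},0,s)\in E(\xi)$ for all $|s|\le\rho$.
\end{enumerate}
For (c), note that $\theta$ lies in a subcube of side $\frac12$ whose corners are one vertex of $I^\kappa$ and points of $H$. Choose $a'$ with this vertex in $V_{a'}$, write $\theta$ as a convex combination of the corners, and let $\rho$ be the weight on $H$. Taking the first possible $a'$ and then the largest possible $\rho$ makes both Borel functions of $\theta$. Property (1) follows from the three cases.

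Given a solution of the clause system, set $\chi(j,z,0)=R_j(z)$ for $j\le N$, set $\chi(j_a,z,0)=a$, and set $\chi=\sgn(s)$ for $s\ne0$. In case (a), take $e_a=(j_a,0,0)$. In case (b), do the same for $a=-\epsilon_i$ and use the witness map for $a=\epsilon_i$. In case (c), take $e_a=(j_{a'},0,a\rho)$.

Conversely, suppose \eqref{eq:color} holds. By (a), there is $\eta\in\{\pm1\}$ with $\chi(j_a,0,0)=\eta a$ for $a=\pm1$. Put $R_j(z)=\eta\chi(j,z,0)$. For a clause $i$, fix $\theta$ with $i(\theta)=i$. The point $e_{\eta\epsilon_i}(\theta,x)$ has color $\eta\epsilon_i$, so it is not $(j_{-\epsilon_i},0,0)$. By (b), it is $(j,z,0)$ with $(j,z)$ satisfying \eqref{eq:clause}. Both directions preserve $\cM$.
\end{proof}

To describe a union of polytopes by a cost, we use a standard device of mixed-integer modeling \citep{jl}. Denote by $\bar\xi$ the Euclidean projection of $\xi\in\R^{k'}$ onto $I^{k'}$.

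\begin{lemma}\label{lem:pen}
Let $Y$ be a box and let $P_j\subseteq I^{k'}\times Y$ be finitely many polytopes, not all empty. Fix distinct points $\lambda^j\in\{\pm1\}^\nu$. One can compute an affine map $D$ and a box $W$ with the following property. For $\xi\in\R^{k'}$ and $(\xi',y,\lambda,w)\in I^{k'}\times Y\times[-1,1]^\nu\times W$, define
\begin{equation}\label{eq:Phi}
r=\big(\xi-\xi',\,D(\xi',y,\lambda)-w\big),\qquad
\Phi=|r|^2+\sum_{l=1}^\nu(1-|\lambda_l|)^2-|\xi-\bar\xi|^2 .
\end{equation}
Then $\Phi\ge0$. Equality holds if and only if $\xi'=\bar\xi$, $w=D(\xi',y,\lambda)$, and there is $j$ with $\lambda=\lambda^j$ and $(\bar\xi,y)\in P_j$. Moreover, $D(P_j\times\{\lambda^j\})\subseteq W$ for all $j$.
\end{lemma}
\begin{proof}
Write the polytope $\Pi=\conv\bigcup_j(P_j\times\{\lambda^j\})$ as $\{D\ge0\}$. Take a box $W$ in the nonnegative orthant that contains $D(\Pi)$. We have $|\xi-\xi'|\ge|\xi-\bar\xi|$, with equality only for $\xi'=\bar\xi$. Thus $\Phi\geq 0$, and $\Phi=0$ means that $\xi'=\bar\xi$, that $\lambda$ is a vertex of $[-1,1]^\nu$, and that $D(\xi',y,\lambda)=w$. The last condition forces $(\xi',y,\lambda)\in\Pi$. The section of $\Pi$ over a vertex is $P_j$ if the vertex is $\lambda^j$, and is empty if it is none of them.
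\end{proof}

The terms $(1-|\lambda_l|)^2$ are not convex. In both theorems they are generated by the response of a later planner.

\begin{theorem}\label{thm:reg}
From a functional system $\Sigma$ one can compute a regulator with $T=4$ which, for each class $\cM$, has a Markov equilibrium in $\cM$ if and only if $\Sigma$ is solvable in $\cM$.
\end{theorem}
\begin{proof}
Apply Lemmas \ref{lem:clause} and \ref{lem:color}, and then Lemma \ref{lem:pen} with $y=(z,s)$. We first build a problem with Euclidean states $y_t$, affine dynamics, and objectives $|y_4-\tau_t(y_t)|^2$ with affine targets $\tau_t$:
\[
\begin{array}{c|l|l|l}
t&\text{state }y_t&\text{control}&\text{target }\tau_t\\ \hline
1&(\xi,a)\in\R^{k'}\times\R&(\xi',z,s,\lambda,w)&(0,-\mathbf 1,-1,a)\\
2&(r,z,s,\lambda)&v\in[-1,1]&(0,0,-2,s)\\
3&(r,\lambda,v)&(p,q)\in[-2,0]^\nu\times[-2,0]&(0,\lambda,v,0)\\
4&(r,\,p-\lambda,\,q-v,\,v)&&
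\end{array}
\]
The first control ranges over the box in Lemma \ref{lem:pen}, the vector $r$ is given by \eqref{eq:Phi}, and $\mathbf 1=(1,\ldots,1)\in\R^\nu$. We determine the equilibria by backward induction.

At time $3$, the planner minimizes $|p-2\lambda|^2+(q-2v)^2$. The unique optimal control is the projection of $(2\lambda,2v)$ onto the control box. In particular, $p$ depends only on $\lambda$, and
\[
p_l-\lambda_l=-|\lambda_l|\ \text{ if }|\lambda_l|\le1,\qquad q-v=-|v|\ \text{ if }|v|\le1 .
\]

At time $2$, the part of the objective that depends on $v$ is therefore
\begin{equation}\label{eq:well}
(2-|v|)^2+(v-s)^2=2+s^2+2(1-|v|)^2-2sv .
\end{equation}
So $v$ is optimal if and only if $v\in\{\pm1\}$ and $sv=|s|$. Fix any rule $u_2^*$ with this property.

At time $1$, with $v=u_2^*(r,z,s,\lambda)$, the objective is
\[
|r|^2+\sum_l(1-|\lambda_l|)^2+(v-a)^2=|\xi-\bar\xi|^2+(1-|a|)^2+\big[\Phi+2(|a|-av)\big].
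\]
Only the bracket depends on the control, and both of its terms are nonnegative. Its infimum is zero, whatever $u_2^*$ is. Indeed, Lemmas \ref{lem:color} (1) and \ref{lem:pen} give a control with $s=0$ and $\Phi=0$. Change only $s$, to a small nonzero number with $as\ge0$. Then $av=|a|$, while $\Phi\to0$ as $s\to0$. Hence
\begin{equation}\label{eq:opt}
\text{a control is optimal at time $1$ if and only if }\Phi=0\text{ and }av=|a| .
\end{equation}

Suppose an equilibrium in $\cM$ exists, and put $\chi(j,z,s)=u_2^*(0,z,s,\lambda^j)$. Let $\xi\in I^{k'}$ and $a=\pm1$. By \eqref{eq:opt} and Lemma \ref{lem:pen}, the control $u_1^*(\xi,a)$ has $r=0$ and $\lambda=\lambda^j$, where $(j,z,s)\in E(\xi)$ and $\chi(j,z,s)=a$. Calling this point $e_a(\xi)$ gives \eqref{eq:color}.

Conversely, suppose \eqref{eq:color} holds in $\cM$. Set $u_2^*(r,z,s,\lambda)=\chi(j,z,s)$ if $\lambda=\lambda^j$ and $(z,s)\in I^d\times[-1,1]$, and set $u_2^*=\sgn(s)$ at all other states. Let $u_1^*(\xi,a)$ be the control with $\Phi=0$ that corresponds to $e_{\sgn(a)}(\bar\xi)$. It is optimal by \eqref{eq:opt}. With the projection at time $3$, this is an equilibrium in $\cM$.

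It remains to obtain the form \eqref{eq:reg}. Pad $y_1,y_2,y_3$ to a common dimension with coordinates that the targets and dynamics ignore and that are reset to zero at each step. Pad and rescale the controls so that they range over one cube $I^m$. Add a vector $o$, of the same dimension as $y_4$, that stays constant in time. Define
\[
x_t=(o+\tau_t(y_t),\,y_t)\quad(t\le3),\qquad x_4=(o+y_4,\,0).
\]
For $t\le3$, the map $(o,y_t)\mapsto x_t$ is an affine bijection onto $\R^n$, so the dynamics have the form \eqref{eq:dyn}. Furthermore,
\[
|x_4-x_t|^2=|y_4-\tau_t(y_t)|^2+|y_t|^2,
\]
and the planner at time $t$ cannot change the last term. An equilibrium of the first problem gives one of the regulator by ignoring $o$ and the padding. An equilibrium of the regulator gives one of the first problem by restriction to the states where these vanish.
\end{proof}

The horizon in Theorem \ref{thm:reg} is the smallest possible, and the absence of noise is essential.

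\begin{proposition}\label{prop:sharp}
Every regulator with $T\le3$ has a semialgebraic Markov equilibrium. For any $T$, every regulator has a Borel Markov equilibrium once independent nondegenerate Gaussian noises are added to \eqref{eq:dyn} and \eqref{eq:reg} is replaced by its expectation.
\end{proposition}
\begin{proof}
Drop the subscript $T-1$. At the state $x$, every optimal control of the last planner leads to
$x_T=Ax+\mu+\mathrm{proj}_{BI^m}(x-Ax-\mu)$,
which is continuous and semialgebraic in $x$. The preceding planner, if there is one, thus minimizes a continuous semialgebraic function over a cube. Choose lexicographically least minimizers at both times. With noise, the kernels are continuous in total variation by Scheff\'e's theorem. The cost is nonnegative and the control set is compact, so \citet[Theorem 3.6]{bh} applies.
\end{proof}

In a $\beta$-problem, all earlier planners agree on which way a later tie should be broken, as long as the path leading to it is fixed. We create the required conflict by inserting a planner whose action reveals how the tie will be broken.

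\begin{theorem}\label{thm:beta}
From a functional system $\Sigma$ and a rational $\beta\in(0,1)$ one can compute a $\beta$-problem with $T=6$ which, for each class $\cM$, has a Markov equilibrium in $\cM$ if and only if $\Sigma$ is solvable in $\cM$.
\end{theorem}
\begin{proof}
We use two devices. First, let $c_t(x_t,u_t)$ be convex quadratic and $\ell_t(u_t)$ be linear, $t\le5$. Append to $x_{t+1}$ the coordinate $h_{t+1}=\ell_t(u_t)$, which is kept for one period only, and let $h_1=0$. Put
\[
C_t=c_t+\frac{\ell_t(u_t)-h_t}{1-\beta}\quad(t\le5),\qquad C_6=-\frac{h_6}{1-\beta}.
\]
The sum in \eqref{eq:beta} telescopes to
\begin{equation}\label{eq:private}
J_t=c_t+\ell_t+\beta\sum_{k=t+1}^5c_k-\frac{h_t}{1-\beta}.
\end{equation}
The last term does not depend on the control, so $\ell_t$ matters only to the planner at time $t$.

Second, an \emph{$\alpha$-kink} on a state coordinate $y$ consists of two controls $p,q\in I$, the term $(y-p)^2+(y+q)^2+\alpha(p+q)$ in $c_t$, and the term $-\alpha(p+q)$ in $\ell_t$. If $p,q$ do not affect the later $c_k$, their unique optimal values are the projections of $y$ and $-y$ onto $I$. For $|y|\le1$, the kink then contributes $y^2+\alpha|y|$ to $c_t$.

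Take the clause system from Lemma \ref{lem:clause}. For $i\le K$ and $j\le N$, let
\[
P_{ij}=\big\{(\theta,x,\zeta,a)\mid i-1\le K\theta\le i,\ \zeta=(j,z),\ (x,z)\in Q_{ij},\ a=\epsilon_i\big\}.
\]
The projections of these polytopes on $(\theta,x)$ cover $I^{1+k}$. Apply Lemma \ref{lem:pen} with $k'=1+k$ and $y=(\zeta,a)\in([0,N]\times I^d)\times[-1,1]$. Let $\gamma=22/\beta$. Omitting the $h_t$, the problem is
\[
\begin{array}{c|l|l|l|l}
t&\text{state}&\text{control}&c_t&\ell_t\\ \hline
1&\xi&(\xi',\zeta,a,\lambda,w),\ s\in[-1,1]&\beta|r|^2&0\\
2&(\zeta,a,s,\lambda)&\multicolumn{3}{l}{\text{a $(-2)$-kink on each }\lambda_l}\\
3&(\zeta,a,s)&b\in[-1,1]&(b-a)^2+\gamma b+2\beta s&(11-\gamma)b\\
4&(\zeta,\sigma,b)&v\in[-1,1]&\beta(v-\sigma)^2-\gamma v&\gamma v\\
5&(b,v)&\multicolumn{3}{l}{\text{a $(-4)$-kink on $v$ and a $(-\gamma)$-kink on $b$}}
\end{array}
\]
where $\sigma=s+b-1$ and $x_6=h_6$. We again argue backward, using \eqref{eq:private}.

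At time $5$, the optimal control is unique. It gives $c_5=v^2-4|v|+b^2-\gamma|b|$ for $|b|,|v|\le1$. For any $b$, the contribution of the kink on $b$ does not depend on $v$.

At time $4$, the planner minimizes $\beta[(v-\sigma)^2+v^2-4|v|]$. By \eqref{eq:well}, $v$ is optimal if and only if $v\in\{\pm1\}$ and $\sigma v=|\sigma|$. Then $c_4=\beta(1-|\sigma|)^2-\gamma v$. The state at time $4$, including $h_4$, is determined by $(\zeta,s,b)$. We write $v(\zeta,s,b)$ for the choice made there.

At time $3$, up to terms that do not depend on $b$, the objective is
\begin{equation}\label{eq:reader}
\begin{aligned}
\Lambda(b)&=g(b)+11b-22|b|-22\,v(\zeta,s,b),\\
g(b)&=(b-a)^2+\beta^2(1-|s+b-1|)^2+\beta b^2 .
\end{aligned}
\end{equation}
Suppose $|a|,|s|\le1$. Then $g$ is Lipschitz on $[-1,1]$ with constant $4+4+2=10$. There are two cases.
\begin{enumerate}[label={(\alph*)}]
\item If $v(\zeta,s,1)=-1$, then $s\le0$, and so $v(\zeta,s,b)=-1$ for all $b$. Hence $\Lambda(b)-\Lambda(-1)\ge(11-10)(b+1)$.
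\item If $v(\zeta,s,1)=1$, then $s\ge0$ and $\Lambda(1)=g(1)-33$. For $0\le b<1$, we have $\Lambda(b)-\Lambda(1)\ge(11-10)(1-b)$. For $b<0$, we have $\sigma<0$, so $\Lambda(b)=g(b)+33b+22\ge g(1)-31$.
\end{enumerate}
Thus the unique optimal control is $b=v(\zeta,s,1)$. In both cases it is followed by $v=b$, and $(1-|\sigma|)^2=(1-s)^2$. Consequently,
\[
c_3+c_4+c_5=(v(\zeta,s,1)-a)^2+\beta s^2+\beta-2-\gamma .
\]

This sum does not depend on $h_3$. So at every time-$2$ state reachable from time $1$, the kinks give $c_2=\sum_l(1-|\lambda_l|)^2-\nu$. At time $1$, up to a function of $\xi$, the objective is therefore
\[
\beta\big[\Phi+\beta s^2+(v(\zeta,s,1)-a)^2\big].
\]
The infimum of the bracket is zero: choose a control with $\Phi=0$, so that $a=\pm1$, and let $s\to0$ with $as>0$. Hence
\begin{equation}\label{eq:opt2}
\text{a control is optimal at time $1$ if and only if }\Phi=0,\ s=0,\text{ and }v(\zeta,0,1)=a .
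\end{equation}

Given an equilibrium in $\cM$, put $R_j(z)=v((j,z),0,1)$. By \eqref{eq:opt2} and Lemma \ref{lem:pen}, the $\zeta$-component of $u_1^*((i-\frac12)/K,x)$ is a witness for clause $i$ at $x$.

Conversely, take a solution of the clause system in $\cM$. At time $4$, choose $R_j(z)$ if $\sigma=0$, $b=1$, and $\zeta=(j,z)\in\{1,\ldots,N\}\times I^d$. Choose $\sgn(\sigma)$ at all other states. For every $\zeta$ and every real $s$, the map $b\mapsto v(\zeta,s,b)$ equals $-1$ for $b<1-s$ and $1$ for $b>1-s$. At $b=1-s$ it equals $1$, except possibly when this point is the right endpoint of $[-1,1]$. So the map is upper semicontinuous on $[-1,1]$, and $\Lambda$ has a smallest minimizer at every state. Use it at time $3$. It is a semialgebraic function of $(a,s,v(\zeta,0,1))$, so it lies in $\cM$ and does not depend on $h_3$. The projections in the kinks are then optimal at all states of times $2$ and $5$. At time $1$, write $\bar\xi=(\theta,x)$ and take the first clause $i$ with $i-1\le K\theta\le i$. Let $\zeta$ be its witness at $x$, let $a=\epsilon_i$ and $s=0$, and complete the control so that $\Phi=0$. It is optimal by \eqref{eq:opt2}.
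\end{proof}

\begin{remark}
\begin{enumerate}[label={(\arabic*)}]
\item Borel randomized Markov policies do not help in Theorem \ref{thm:reg}. Let $\bar v$ be the mean of the control at time $2$. The proof of \eqref{eq:opt} shows that, for $a=\pm1$, the kernel at time $1$ is concentrated on controls with $\Phi=0$ and $\bar v=a$. Put $\chi=1$ where $\bar v=1$ and $\chi=-1$ elsewhere. A Borel set whose sections have positive measure under a Borel kernel has a Borel uniformization \citep[Corollary 18.7]{kechris}. This gives Borel maps $e_{\pm1}$ satisfying \eqref{eq:color}.
\item The Markov requirement is essential. From each initial state, these problems are finite-horizon games of perfect information with compact action sets and continuous costs. They have history-dependent subgame perfect equilibria by \citet{harris}.
\item The constructions use time-varying coefficients, high dimensions, exact ties, and optimality at every state. We make no claim about generic data, or about regulators with a strictly convex control penalty. We do not know the smallest horizon for Theorem \ref{thm:beta}.
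\end{enumerate}
\end{remark}

\section{Examples}\label{sec:example}
Each result below is stated for regulators with $T=4$ and follows by applying Theorem \ref{thm:reg} to a suitable system. By Theorem \ref{thm:beta}, each also holds for $\beta$-problems with $T=6$, for every rational $\beta\in(0,1)$. Independence statements assume that ZFC is consistent.

\subsection{Equilibria that cannot be measurable}
\begin{proposition}
Some regulator has Markov equilibria but no universally measurable one.
\end{proposition}
\begin{proof}
Consider the system
\[
f(x+y)=f(x)+f(y),\qquad f(1)=0,\qquad x^2=2\ \Rightarrow\ f(x)\ne0 .
\]
A Hamel basis containing $1$ and $\sqrt2$ gives a solution. No solution is Lebesgue measurable, since a measurable additive function is linear.
\end{proof}

\subsection{The continuum hypothesis}
The floor function is the unique solution of $f(x+1)=f(x)+1$ that vanishes on $[0,1)$. We may therefore use it in functional systems.

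\begin{proposition}\label{prop:CH}
Some regulator has a Markov equilibrium if and only if $2^{\aleph_0}=\aleph_1$.
\end{proposition}
\begin{proof}
We use a classical equivalent of the continuum hypothesis due to \citet{sier}. Consider
\[
y=f\big(x,\lfloor g(x,y)\rfloor\big)\quad\text{or}\quad x=f\big(y,\lfloor g(x,y)\rfloor\big).
\]
If $2^{\aleph_0}=\aleph_1$, well-order $\R$ by $\preceq$ with countable initial segments, and choose $f$ with $f(x,\mathbb Z)=\{y\mid y\preceq x\}$. A suitable $g$ then exists. If $2^{\aleph_0}>\aleph_1$, take $X\subseteq\R$ of size $\aleph_1$. For any solution there is a point $y\notin\bigcup_{x\in X}f(x,\mathbb Z)$. Then $X\subseteq f(y,\mathbb Z)$, which is impossible.
\end{proof}

By Proposition \ref{prop:sharp}, arbitrarily small nondegenerate Gaussian noise gives this same regulator a Borel equilibrium, provably in ZFC.

\subsection{Universally measurable equilibria}
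Requiring measurability does not remove the independence. To show this, code subsets of $\N=\{0,1,\ldots\}$ by
\[
S_x=\{n\in\N\mid\lfloor3^{n+1}x\rfloor-3\lfloor3^nx\rfloor=1\}.
\]
The map $x\mapsto S_x$ is Borel and has the continuous right inverse $S\mapsto\sum_{n\in S}3^{-n-1}$. Recall that a formula about natural numbers and sets of natural numbers is \emph{arithmetical} if it quantifies over numbers only.

\begin{lemma}\label{lem:arith}
From an arithmetical formula $\varphi$ one can compute a functional system with a unique solution. This solution is Borel, and one of its components is the indicator of $\varphi(n_1,\ldots,n_p,S_{x_1},\ldots,S_{x_q})$, taken to be zero unless all $n_i\in\N$.
\end{lemma}
\begin{proof}
The function $3^{\lfloor x\rfloor}$ is the unique solution of $f(x+1)=3f(x)$ that equals $1$ on $[0,1)$. The condition $n\in\N$ reads $n=\lfloor n\rfloor\ge0$. This handles atomic formulas, and Boolean operations are immediate. Suppose an indicator $\iota(n,\omega)$ has been defined, where $\omega$ lists the other variables. Add an unknown $m$, and require that $m(\omega)\in\N$ and that $\iota(n,\omega)\le\iota(m(\omega),\omega)$ for all $n\in\N$, strictly if $n<m(\omega)$. Then $m$ is the least maximizer, which is Borel. The indicator of the formula with $n$ existentially quantified is $\iota(m(\omega),\omega)$.
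\end{proof}

\begin{proposition}
There is a regulator which has Markov equilibria, provably in ZFC, but for which the existence of a universally measurable Markov equilibrium is independent of ZFC.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:arith}, the following conditions form a functional system: $0\le f\le1$; $f(x)=0$ if $S_x$ is finite; $f(x)=1$ if $S_x=\N$; and $f(z)=f(x)+f(y)$ if $S_z$ is the disjoint union of $S_x$ and $S_y$. Taking $S_y=\emptyset$ shows that $f(x)$ depends only on $S_x$. So the solutions correspond to the finitely additive probabilities on the subsets of $\N$ that vanish on finite sets, and a free ultrafilter gives one. The correspondence preserves universal measurability in both directions. The universally measurable such probabilities are called medial limits. Christensen and Mokobodzki showed that they exist under the continuum hypothesis. \citet{larson} showed that they do not exist under the filter dichotomy, which is consistent with ZFC by work of Blass and Laflamme. See \citet{larson} for all three facts.
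\end{proof}

\subsection{Borel equilibria}
A set $Z\subseteq\N$ is $\Sigma^1_2$ if $Z=\{e\mid\exists S\subseteq\N\ \forall S'\subseteq\N\ \varphi(e,S,S')\}$ for an arithmetical $\varphi$. This class contains the halting problem, its complement, and the set of true sentences of first-order arithmetic. A regulator is a finite list of rationals, so it can be identified with a natural number.

\begin{proposition}
The set of regulators with $T=4$ that have a Borel Markov equilibrium is $\Sigma^1_2$-complete under computable many-one reductions. Moreover, some regulator has a Borel Markov equilibrium if and only if ZFC is consistent.
\end{proposition}
\begin{proof}
Let $Z$ and $\varphi$ be as above. Given $e$, Lemma \ref{lem:arith} lets us compute a system with an additional unknown constant $c$, stating that $\varphi(e,S_c,S_x)$ holds for all $x$. It has a Borel solution if $e\in Z$, and no solution otherwise. Theorem \ref{thm:reg} gives hardness. Taking for $\varphi$ the arithmetical sentence that expresses the consistency of ZFC gives the last claim.

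For the upper bound, a Borel policy is described by a sequence of Borel sets, namely those on which the binary digits of its coordinates equal one. Every such sequence defines a policy. The set of Borel codes is $\Pi^1_1$, and on this set, membership in the coded Borel set is expressed both by a $\Sigma^1_1$ and by a $\Pi^1_1$ formula \citep[Chapter 25]{jech}. The equilibrium condition compares the costs of any two paths from the same state, one following the policy throughout and the other following it after the first step. This is a $\Pi^1_1$ condition on the codes. Hence existence is $\Sigma^1_2$.
\end{proof}

Thus, even for these convex problems, no algorithm, and indeed no arithmetical condition on the coefficients, characterizes the existence of a Borel Markov equilibrium.

\appendix
\section{Proof of Lemma \ref{lem:clause}}
The proof adapts standard normal form arguments from logic. The points to watch are that only closed polytopes are available and that $\cM$ must be preserved.

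\emph{Step 1: removing the arithmetic.} Regard $0,1,+,-,\times$ and the $f_i$ as names of unknown constants and functions on $I$, and add one more unknown for the reciprocal. Impose three requirements:
\begin{itemize}
\item Each unknown takes values in $(0,1)$ when its arguments lie in $(0,1)$.
\item With these operations and its usual order, $(0,1)$ is an ordered field.
\item The condition in $\Sigma$, read with these operations, holds for all values of the variables in $(0,1)$.
\end{itemize}
Together they form a system $\Sigma'$, which requires a Boolean combination of inequalities to hold for all values of the variables in $I$. Its terms are built only from variables, the endpoints of $I$, and unknowns.

A solution of $\Sigma$ gives one of $\Sigma'$: transport it and the field operations along an increasing homeomorphism $\R\to(0,1)$, and use the value $\frac12$ wherever a function is still undefined. Conversely, a solution of $\Sigma'$ makes $(0,1)$ a Dedekind complete ordered field, which is isomorphic to $\R$. The isomorphism is an increasing bijection, hence a homeomorphism, and it carries the $f_i$ to a solution of $\Sigma$. Both directions preserve $\cM$. From now on, the $f_i$ denote all unknowns of $\Sigma'$.

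\emph{Step 2: replacing functions by predicates.} Introduce a variable $y_l$ for each occurrence of an unknown in $\Sigma'$, innermost occurrences first. Then $\Sigma'$ says that, for all values of the variables in $I$,
\[
\bigwedge_l\big[y_l=f_{i_l}(w_l)\big]\ \Rightarrow\ \psi .
\]
Here $w_l$ is a tuple of original variables, endpoints, and earlier $y$'s. The formula $\psi$ is a Boolean combination of inequalities $p\le q$ between variables and endpoints. Write $\psi=\bigwedge_m\psi_m$, where each $\psi_m$ is a disjunction of such inequalities and their negations.

Introduce $\{\pm1\}$-valued predicates $G_i$ and $L$. Obtain $\psi_m^L$ from $\psi_m$ by replacing $p\le q$ with $L(p,q)=1$, and its negation with $L(p,q)=-1$. Require the following for all values of the free variables in $I$:
\begin{gather}
\psi_m^L\ \vee\ \bigvee_l\big[G_{i_l}(w_l,y_l)=-1\big]\qquad\text{for each }m,\label{eq:A1}\\
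\exists y\in I:\ G_i(w,y)=1\qquad\text{for each }i,\label{eq:A2}\\
\big[p\le q\text{ and }L(p,q)=1\big]\ \vee\ \big[q\le p\text{ and }L(q,p)=1\big],\label{eq:A3}\\
\big[L(p,q)=-1\big]\ \vee\ \big[p\le q\text{ and }L(p,q)=1\big].\label{eq:A4}
\end{gather}
Pad the arguments of the predicates with zeros to a common length $d$. Add unused variables so that each requirement has $k\ge d$ free variables $x$. Each requirement is now a finite disjunction of \emph{literals}
\[
\exists z:\ (x,z)\in Q\text{ and }R(z)=\epsilon,
\]
where $Q$ is a polytope, $R$ is a predicate, and $\epsilon=\pm1$. In each disjunction, the projections of the polytopes cover $I^k$. A witness map selects a true literal and a corresponding $z$.

Given a solution of $\Sigma'$ in $\cM$, let $G_i=1$ exactly on the graph of $f_i$, and let $L(p,q)=1$ exactly when $p\le q$. Then \eqref{eq:A1}--\eqref{eq:A4} hold. For \eqref{eq:A2}, use the witness $y=f_i(w)$. Every other literal has at most one candidate $z$, an affine function of $x$, and we select the first true literal. All these maps lie in $\cM$.

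Conversely, take predicates and witness maps in $\cM$. Conditions \eqref{eq:A3} and \eqref{eq:A4} force $L(p,q)=1$ exactly when $p\le q$. The witness map of \eqref{eq:A2}, with the unused variables set to zero, gives $f_i\in\cM$ with $G_i(w,f_i(w))=1$ for all $w$. If $y_l=f_{i_l}(w_l)$ for all $l$, then every $G$-literal in \eqref{eq:A1} is false, so $\psi$ holds. Thus the $f_i$ solve $\Sigma'$.

\emph{Step 3: normalizing the literals.} In \eqref{eq:clause}, the literals of one clause have the same sign and different predicates. For two different predicates $R$ and $R'$, the identity $R'=-R$ on $I^d$ is equivalent to two clauses of that form, namely
\[
[R(z)=1]\vee[R'(z)=1]\qquad\text{and}\qquad[R(z)=-1]\vee[R'(z)=-1]
\]
for all $z\in I^d$. The identity $R'=R$ is obtained by passing through a third predicate. For each occurrence of a literal $(Q,R,\epsilon)$ in Step 2, introduce a new predicate $R'$, impose $R'=\epsilon R$ in this way, and replace the literal by $(Q,R',1)$. Take $Q_{ij}=\emptyset$ when predicate $j$ does not occur in clause $i$. The result is a clause system. The new predicates are determined by the old ones, and the new witness maps select the first true literal, so solvability in $\cM$ is unchanged. All three steps are effective.
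\qed

\end{document}
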